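\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{times}
\usepackage{amsmath,amssymb,bbm}
\usepackage{booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Sharp Convergence Threshold of the L2 regularized Policy Gradient for the Multi Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp threshold for the regularized policy gradient MAB}
\institute{}
\maketitle

\begin{abstract}
The softmax policy gradient algorithm for the Multi Armed Bandit with an $L2$ penalty is known to converge when the penalty coefficient $\gamma$ exceeds the range $c_*$ of the mean rewards. We find the best possible condition of this type for every number of arms $k$. Convergence to the maximizer, with a mean square rate $O(1/t)$ for suitable steps, holds when $\gamma>\theta_kc_*$, and it fails for some bandits if $\theta_k$ is lowered. The constant $\theta_k$ is the value of an explicit finite dimensional problem, which we solve for $k\le 9$ and $k\ge 26$. It never exceeds $1/8$, and $1/\theta_k=4\log k+o(1)$. When the best arm is unique, the same convergence also holds below a second threshold, whose order in the reward gap is sharp. For every $\gamma>0$ and Robbins--Monro steps, the iterates converge almost surely to a critical point. Only second moments of the rewards are assumed.
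\end{abstract}

\section{Introduction}

Policy gradient methods underlie many applications of Reinforcement Learning, from games to the training of language models, and they are often combined with a quadratic penalty on the parameters. The Multi Armed Bandit (MAB) with a softmax policy \cite[section 2.8]{sutton} is the simplest model in which to study the effect of this penalty. Ani\c{t}a and Turinici \cite{AT24} proved that the resulting stochastic algorithm converges when the penalty coefficient $\gamma$ is larger than the range $c_*$ of the mean rewards. They also observed that such values of $\gamma$ are too large to give good policies. We determine here exactly how far their hypothesis can be lowered, and we describe what happens below that limit.

The paper is organized as follows. After a review of earlier work, section~\ref{sec:notations} recalls the algorithm and the result to be improved. Section~\ref{sec:theory} treats in turn arbitrary $\gamma$, the sharp threshold (theorem~\ref{thm:main}, our main result) and small $\gamma$. Section~\ref{sec:numerical} gives numerical values of the threshold and section~\ref{sec:conclusion} discusses the results and their limits.

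\subsection{Brief literature review}

For exact gradients, Agarwal et al. \cite{agarwal} proved global convergence of the softmax policy gradient, and Mei et al. \cite{mei20} obtained rates with and without an entropy term. For the stochastic MAB without regularization, Mei et al. proved almost sure convergence for small constant steps \cite{mei23} and then for all constant steps \cite{mei24}. The dependence of the regret on the step was studied by Baudry et al. \cite{baudry}, Lattimore \cite{lattimore}, and Jia and Ouyang \cite{jia}. None of these works has an $L2$ penalty. As we will see, the penalty can create non-global local maxima.

The closest work is \cite{AT24}, which uses strong concavity and therefore assumes $\gamma>c_*$. In a sequel \cite{AT26}, the same authors let the coefficient decrease to zero. Under additional hypotheses they show that the gradient tends to zero, and that the regret does too if the probability of the best arm stays bounded from below. We keep $\gamma$ fixed. In this setting the condition $\gamma>c_*$ has, to our knowledge, not been improved.

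Our probabilistic tools are those of stochastic approximation \cite{robbins}. The condition on the steps for the rate $O(1/t)$ goes back to Chung \cite{chung}. Excursion arguments like the one below appear in \cite{bertsekas}, and confinement near a local optimum in \cite{benaim,mertikopoulos}. The new part of this work is the analysis of the critical points. The Hessian at a critical point can be written without reference to the rewards, so all bandits with $k$ arms can be studied at once, and concavity is not needed.

\section{The softmax policy gradient Multi Armed Bandit with an $L2$ penalty}\label{sec:notations}

There are $k\ge2$ arms. The reward $R(a)$ of arm $a$ has mean $q_*(a)$ and, as in \cite{AT24}, we assume throughout that
\begin{equation}\label{eq:moment}
\E[R(a)^2]\le C_m<\infty\quad\text{for all } a\le k .
\end{equation}
Put $c_*=\max_aq_*(a)-\min_aq_*(a)$. A preference vector $H\in\R^k$ defines the policy $\Pi_H(a)=e^{H(a)}/\sum_be^{H(b)}$. For a fixed $\gamma>0$ the functional to be maximized is
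\begin{equation}
\Lcal(H)=J(H)-\frac\gamma2\|H\|^2,\qquad J(H)=\langle q_*,\Pi_H\rangle .
\end{equation}
The algorithm starts from a deterministic $H_0$. Given the past $\Fcal_t$, it draws $A_t\sim\Pi_{H_t}$, observes $R_t\sim R(A_t)$ and sets
\begin{equation}\label{eq:algo}
H_{t+1}=H_t+\rho_tg_t,\qquad g_t(a)=(R_t-\bar R_t)(\one_{a=A_t}-\Pi_{H_t}(a))-\gamma H_t(a).
\end{equation}
The steps $\rho_t>0$ are deterministic, $\bar R_t$ is the average of $R_0,\dots,R_{t-1}$, and $\bar R_0=0$.

Propositions 1 and 2 of \cite{AT24} give the following when $\mu=\gamma-c_*>0$. The maximizer $H_*$ is unique. The error $d_t=\E\|H_t-H_*\|^2$ is eventually small for small constant steps, and it tends to zero if $\rho_t\to0$ and $\sum\rho_t=\infty$. For
\begin{equation}\label{eq:linear}
\rho_t=\frac{\beta_1}{1+\beta_2t},\qquad \beta_1,\beta_2>0,
\end{equation}
the proof there gives $d_t=O(1/t)$ when $\mu\beta_1>\beta_2$.

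We will need some objects that depend only on $k$. Let $\Hcal=\{h\in\R^k:\sum_ah_a=0\}$. For $h\in\Hcal$ write $Z=\sum_ae^{h_a}$ and $\pi_a=e^{h_a}/Z$, and define
\begin{gather}
\Phi_a(h)=\frac{h_a}{\pi_a}=Zh_ae^{-h_a},\qquad \omega(h)=\max_a\Phi_a(h)-\min_a\Phi_a(h),\\
M(h)=I_k-\diag(h)+h\pi^T+\pi h^T .
\end{gather}
With $\mathbf 1=(1,\dots,1)$ we have $M(h)\mathbf 1=\mathbf 1$ and
\begin{equation}\label{eq:form}
v^TM(h)v=\|v\|^2-\sum_ah_a\big(v_a-\langle\pi,v\rangle\big)^2 .
\end{equation}
We call $h$ \emph{stable} if $M(h)$ is positive definite, and \emph{unstable} otherwise. Finally set
\begin{equation}\label{eq:theta}
s_k=\inf\{\omega(h):h\in\Hcal\text{ unstable}\},\qquad\theta_k=1/s_k,
\end{equation}
with $\theta_k=0$ if there is no unstable point.

\section{Theoretical convergence results}\label{sec:theory}

We begin by relating these objects to the critical points of $\Lcal$.

\begin{lemma}\label{lem:crit}
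For every $q_*$ and every $\gamma>0$:
\begin{enumerate}
\item A point $h$ is critical for $\Lcal$ if and only if $h\in\Hcal$ and $q_*-\gamma\Phi(h)\in\R\mathbf 1$. In that case
\begin{equation}\label{eq:crit}
\gamma\Phi_a(h)=q_*(a)-J(h),\qquad\omega(h)=c_*/\gamma,\qquad\nabla^2\Lcal(h)=-\gamma M(h).
\end{equation}
\item There are finitely many critical points.
\item If all of them are nondegenerate, then $\sum_{h\text{ critical}}\operatorname{sign}\det M(h)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Item 1:} Differentiation of the softmax gives
\[
\partial_aJ=\pi_a(q_*(a)-J),\qquad v^T\nabla^2J\,v=\sum_a\pi_a(q_*(a)-J)(v_a-\langle\pi,v\rangle)^2 .
\]
Thus $h$ is critical exactly when $\gamma h_a=\pi_a(q_*(a)-J)$ for all $a$. Summing over $a$ gives $h\in\Hcal$, and \eqref{eq:crit} follows using \eqref{eq:form}. Conversely, if $h\in\Hcal$ and $q_*=\gamma\Phi(h)+c\mathbf 1$, averaging against $\pi$ gives $c=J(h)$, so $h$ is critical.

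\noindent{\bf Item 2:} We use a theorem of Ax \cite[Theorem 3]{ax}: if $y_1,\dots,y_n\in\mathbb C[[u]]$, $n\ge1$, have no constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

The critical set is real analytic, and it is compact because $\nabla J$ is bounded. If it is infinite, it has a non-isolated point. By the curve selection lemma \cite{loja}, it then contains a nonconstant real analytic arc $u\mapsto h(u)$. Let $y_1,\dots,y_n$ be a $\mathbb Z$-basis of the additive group generated by the series $h_a(u)-h_a(0)$. Every $e^{h_a(u)}$ belongs to the field $\mathbb C(e^{y_1},\dots,e^{y_n})$. The critical point equations express each $h_a$ as a rational function of the $e^{h_b}$, so every $y_i$ belongs to this field too. Its transcendence degree is at most $n$, which contradicts Ax's theorem.

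\noindent{\bf Item 3:} The map $-\nabla\Lcal$ is a bounded perturbation of $H\mapsto\gamma H$. Its Brouwer degree on a large ball is therefore $1$.
\qed\end{proof}

\begin{remark}\label{rem:U}
By item 3, if all critical points are stable then
\begin{equation}\tag{U}\label{eq:U}
\Lcal\text{ has exactly one critical point }H_*,\text{ and }H_*\text{ is stable.}
\end{equation}
As $-\Lcal$ is coercive, $H_*$ is then the unique maximizer.
\end{remark}

\subsection{Convergence for arbitrary $\gamma$}

The next result shows that the algorithm converges for every $\gamma>0$, and that \eqref{eq:U} can replace strong concavity.

\begin{proposition}\label{prop:dyn}
Assume \eqref{eq:moment} and let $\gamma>0$.
\begin{enumerate}
\item If $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$, then $H_t$ converges almost surely and in $L^2$ to a (possibly random) critical point of $\Lcal$.
\item Assume \eqref{eq:U} and let $\lambda>0$ be the smallest eigenvalue of $-\nabla^2\Lcal(H_*)$. For each $\nu\in(0,2\lambda)$ there are a function $V$ and constants $C,c_0,c_1>0$ such that $C^{-1}\|H-H_*\|^2\le V(H)\le C\|H-H_*\|^2$ and
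\begin{equation}\label{eq:rec}
\E V(H_{t+1})\le(1-\nu\rho_t+c_1\rho_t^2)\,\E V(H_t)+c_0\rho_t^2 .
\end{equation}
Consequently, for every $H_0$:
\begin{enumerate}
\item for constant steps $\rho$, $\limsup_td_t=O(\rho)$ as $\rho\to0$;
\item if $\rho_t\to0$ and $\sum\rho_t=\infty$, then $d_t\to0$;
\item for the steps \eqref{eq:linear} with $2\lambda\beta_1>\beta_2$, $d_t=O(1/t)$.
\end{enumerate}
\item Let $h$ be a stable critical point. There is a constant $C_h$ such that, for $H_0=h$ and all steps as in item 1, $\Pbb(H_t\to h)\ge1-C_h\sum_t\rho_t^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f=\max\Lcal-\Lcal$. It is nonnegative and has a bounded Hessian, so $\|\nabla f\|^2$ is at most a constant times $f$. Write $g_t=-\nabla f(H_t)+\xi_t$. The estimator is unbiased \cite[Lemma 1]{AT24}, that is, $\E[\xi_t|\Fcal_t]=0$. Moreover $\E\|\xi_t\|^2\le2\E(R_t-\bar R_t)^2\le8C_m$, and $H_t\in L^2$ by induction. If $V$ has Hessian bounded by $2K$ and $B\in\Fcal_t$, Taylor's formula gives
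\begin{align}
\E\big[\one_B(V(H_{t+1})-V(H_t))\big]\le{}&-\rho_t\,\E\big[\one_B\langle\nabla V,\nabla f\rangle(H_t)\big]\nonumber\\
&+K\rho_t^2\big(\E[\one_B\|\nabla f(H_t)\|^2]+8C_m\big).\label{eq:step}
\end{align}

\noindent{\bf Item 1:} The martingale $N_t=\sum_{j<t}\rho_j\xi_j$ is bounded in $L^2$. Hence it converges almost surely and $\sup_t\|N_t\|\in L^2$. The process $X_t=H_t-N_t$ satisfies
\[
X_{t+1}=(1-\gamma\rho_t)X_t+\gamma\rho_t\big(\gamma^{-1}\nabla J(H_t)-N_t\big).
\]
After a deterministic time this is a convex combination, so $\sup_t\|H_t\|\in L^2$. It therefore suffices to prove almost sure convergence. Note also that $H_{t+1}-H_t\to0$ almost surely.

Summing \eqref{eq:step} with $V=f$ shows that $\sum_t\rho_t\|\nabla f(H_t)\|^2<\infty$ almost surely. Since $\sum\rho_t=\infty$, some cluster point $h$ of the path is critical. Suppose the path does not converge to $h$. By lemma~\ref{lem:crit}, for a small $\delta>0$ it crosses infinitely often an annulus $\delta\le\|H-h\|\le2\delta$ on which $\|\nabla f\|\ge m>0$. So there are arbitrarily large $s<t$ such that $H_s,\dots,H_{t-1}$ lie in the annulus and
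\[
\frac\delta2\le\|H_t-H_s\|\le\frac1m\sum_{j\ge s}\rho_j\|\nabla f(H_j)\|^2+\|N_t-N_s\| .
\]
The right hand side tends to zero, a contradiction.

\noindent{\bf Item 2:} The ratio $\|\nabla f\|^2/f$ is continuous and positive away from $H_*$. Its lower limit at $H_*$ is $2\lambda$ and its limit at infinity is $2\gamma$. Also $\lambda\le\gamma$, because $M\mathbf 1=\mathbf 1$. The ratio is thus at least $\nu$ whenever $f$ lies outside some compact interval of $(0,\infty)$. Hence there is a smooth function $n:[0,\infty)\to[1,\infty)$, equal to $1$ near $0$ and near $\infty$, such that $n(f)\|\nabla f\|^2\ge\nu f$ everywhere. Define
\[
V=f\,\exp\Big(\int_0^f\frac{n(u)-1}{u}\,du\Big).
\]
Then $V=f$ near $H_*$ and $V$ is a constant multiple of $f$ near infinity. So $V$ has a bounded Hessian and is comparable to both $f$ and $\|H-H_*\|^2$. Furthermore
\[
\langle\nabla V,\nabla f\rangle=n(f)\frac Vf\|\nabla f\|^2\ge\nu V,
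\]
and \eqref{eq:step} gives \eqref{eq:rec}.

The consequences follow as in \cite{AT24}. Put $v_t=\E V(H_t)$ and take $\nu'\in(0,\nu)$. For small $\rho_t$ we have $v_{t+1}\le(1-\nu'\rho_t)v_t+c_0\rho_t^2$, which gives (a). If in addition $c_0\rho_t\le\nu'\epsilon$, then $(v_{t+1}-\epsilon)_+\le(1-\nu'\rho_t)(v_t-\epsilon)_+$, which gives (b). For (c), choose $\nu,\nu'$ with $\nu'\beta_1>\beta_2$. For large $t$ and $C'$ we have $C'(\nu't\rho_t-1)\ge c_0(t\rho_t)^2$, so the bound $v_t\le C'/t$ propagates by induction.

\noindent{\bf Item 3:} Choose $\delta>0$ so that $f>f(h)$ and $\nabla f\ne0$ for $0<\|H-h\|\le2\delta$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $\|H-h\|\le\delta$ and to $0$ for $\|H-h\|\ge2\delta$. The function $V=\chi\,(f-f(h))+1-\chi$ is nonnegative, has a bounded Hessian, and is at least some $m>0$ for $\|H-h\|\ge\delta$.

Let $\sigma$ be the first time that $\|H_t-h\|\ge\delta$. Summing \eqref{eq:step} with $B=\{\sigma>t\}$ gives
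\[
m\,\Pbb(\sigma\le t)\le\E V(H_{t\wedge\sigma})\le C'\sum_j\rho_j^2,
\]
where $C'$ does not depend on the steps. On $\{\sigma=\infty\}$ the limit given by item 1 can only be $h$.
\qed\end{proof}

\subsection{The sharp threshold for $\gamma$}

We come to the main result. For $k\ge3$ put
\begin{equation}
\tau_k=\frac{(k-2)\,e^{k/(k-2)}}{\big(2e^{k/(k-2)}+k-2\big)^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:moment} and let $\theta_k$ be defined by \eqref{eq:theta}.
\begin{enumerate}
\item If $\gamma>\theta_kc_*$, then \eqref{eq:U} holds. Hence conclusions (a), (b), (c) of proposition~\ref{prop:dyn} hold for every $H_0$, and $H_t\to H_*$ almost surely when $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$.
\item We have $\theta_2=0$ and $\tau_k\le\theta_k\le1/8$ for all $k\ge3$. For $3\le k\le9$, $\theta_k=\tau_k$. For $k\ge26$,
\begin{equation}\label{eq:large}
\theta_k=\frac{k}{k-1}\cdot\frac{\zeta_k^2-1}{4\zeta_k^3},
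\end{equation}
where $\zeta_k$ is the largest root of $e^\zeta\frac{\zeta+1}{\zeta-1}=k-1$. In particular $1/\theta_k=4\log k+o(1)$.
\item The constant $\theta_k$ is optimal for every $k$. If $0<\theta<\theta_k$ and $\gamma>0$, there is a $q_*$ with $\gamma>\theta c_*$ for which $\Lcal$ has a stable critical point $h$ that is not a global maximizer. For any rewards with these means, any fixed ratio $\beta_1/\beta_2$ in \eqref{eq:linear} and $H_0=h$, the probability that $H_t\to h$ tends to $1$ as $\beta_1\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use lemmas \ref{lem:sign}, \ref{lem:stable} and \ref{lem:cross}, which concern only the matrix $M$ and are given after this proof.

\noindent{\bf Item 1:} By \eqref{eq:crit}, each critical point satisfies $\omega(h)=c_*/\gamma<s_k$, so it is stable. Apply remark~\ref{rem:U} and proposition~\ref{prop:dyn}.

\noindent{\bf Item 2:} We start with three observations.

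First, let $I$ be a nonempty proper set of arms, $S=\sum_{a\in I}h_a$ and $P=\sum_{a\in I}\pi_a$. The $\pi$-averages of $\Phi$ over $I$ and over its complement are $S/P$ and $-S/(1-P)$. For $S\ge0$ this gives
\begin{equation}\label{eq:set}
\omega(h)\ge\frac{S}{P(1-P)}\ge4S .
\end{equation}
The first inequality is an equality if $\Phi$ is constant on $I$ and on its complement. Taking for $I$ the positive coordinates shows that $\omega$ has compact sublevel sets. So the infimum in \eqref{eq:theta} is attained when it is finite.

Second, let $\bar\Phi:\Hcal\to\Hcal$ be the orthogonal projection of $\Phi$. Differentiating the identity $(\diag\pi-\pi\pi^T)\bar\Phi(h)=h$ and using the Hessian formula of lemma~\ref{lem:crit} gives $(\diag\pi-\pi\pi^T)D\bar\Phi(h)=M(h)$ on $\Hcal$. The first factor is invertible on $\Hcal$ and $M\mathbf 1=\mathbf 1$. Therefore
\begin{equation}\label{eq:jac}
D\bar\Phi(h)\text{ is invertible}\iff M(h)\text{ is invertible}.
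\end{equation}

Third, for $k\ge3$ the point $T_0=(1,1,-\frac2{k-2},\dots,-\frac2{k-2})$ is unstable by lemma~\ref{lem:sign}. The equality case of \eqref{eq:set} gives
\begin{equation}\label{eq:T0}
\omega(T_0)=2\Big(2+z_k+\frac1{z_k}\Big)=\frac1{\tau_k},\qquad z_k=\frac{2e}{(k-2)e^{-2/(k-2)}} .
\end{equation}
Thus $\theta_k\ge\tau_k$. The sequence $z_k$ decreases, with $z_9=1.03\ldots$ and $z_{10}=0.87\ldots$

Now let $h$ be unstable and ordered so that $h_1\ge\dots\ge h_k$. Write $x=h_1$ and $b=-h_k$, and let $S$ be the sum of the positive coordinates. By lemma~\ref{lem:sign}, either $x>1$ or $h_1=h_2=1$.

\smallskip\noindent\emph{Case $k\le9$.} For $x>1$ we have $e^x\ge e^2(x-1)>(k-2)(x-1)$. By lemma~\ref{lem:stable}, $h$ has at least two positive coordinates and $S\ge2$. This is impossible for $k=2$, so $\theta_2=0$.

For $k\ge3$, let $n\le k-2$ be the number of nonpositive coordinates, and put
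\[
Z_+=\sum_{h_a>0}e^{h_a}\ge eS\ge2e,\qquad Y=ne^{-S/n}\le(k-2)e^{-2/(k-2)} .
\]
Jensen's inequality gives $Z\ge Z_++Y$. We also have $\max\Phi\ge ZS/Z_+$ and, since $b\ge S/n$, $-\min\Phi=Zbe^b\ge ZS/Y$. With $z=Z_+/Y\ge z_k>1$ we obtain
\[
\omega(h)\ge S(2+z+1/z)\ge1/\tau_k .
\]
Hence $\theta_k=\tau_k$. Equality requires $S=2$ and $Z_+=eS$, that is, $h_1=h_2=1>h_3$.

\smallskip\noindent\emph{Case $10\le k\le17$.} Suppose $\omega(h)<8$. Then $S<2$ by \eqref{eq:set}, and so $x>1$. Since $Z\ge k\ge10$ and $Zbe^b<8$, we have $be^b<0.8$ and hence $b<1/2$. By lemma~\ref{lem:stable}, $h$ is stable, a contradiction. Thus $s_k\ge8$.

\smallskip\noindent\emph{Case $k\ge18$.} For $18\le j\le k$ define
\[
p_j(x)=\frac{e^x}{e^x+(j-1)e^{-x/(j-1)}},\qquad\varphi_j(x)=\frac{x}{p_j(x)(1-p_j(x))}.
\]
By Jensen's inequality $\pi_1\le p_k(x)\le p_j(x)$. Apply \eqref{eq:set} with $I=\{1\}$. If $p_j(x)\le1/2$, it gives $\omega(h)\ge\varphi_j(x)$. Otherwise, as $p_j(1)<1/2$, there is $x'\in(1,x)$ with $p_j(x')=1/2$, and $\omega(h)\ge4x>\varphi_j(x')$. Therefore
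\begin{equation}\label{eq:lower}
s_k\ge\min_{x\ge1}\varphi_j(x).
\end{equation}
In the variable $\zeta=jx/(j-1)$,
\[
\varphi_j(x)=F_j(\zeta):=\frac{\zeta(e^\zeta+j-1)^2}{je^\zeta}.
\]
For $\zeta>1$, $F_j'(\zeta)$ has the sign of $\Lambda(\zeta)-(j-1)$, where $\Lambda(\zeta)=e^\zeta\frac{\zeta+1}{\zeta-1}$. The function $\Lambda$ decreases from $+\infty$ to $\Lambda(\sqrt3)=21.09\ldots$ and then increases to $+\infty$.

In particular $\varphi_{18}$ increases on $[1,\infty)$. With $z=17e^{-18/17}=5.89\ldots$ we get $s_k\ge\varphi_{18}(1)=2+z+1/z>8$. Since $\tau_k\le1/8$ by \eqref{eq:T0}, the bound $\theta_k\le1/8$ is now proved for all $k$.

Let $k\ge26$. On $(1,\infty)$ the only local minimum of $F_k$ is at $\zeta_k$. Moreover
\[
\sqrt{\frac{F_k(9/4)}{F_k(1)}}=\frac32e^{-5/8}\,\frac{e^{9/4}+k-1}{e+k-1}\le\frac32e^{-5/8}\,\frac{e^{9/4}+25}{e+25}<0.803\times1.245<1 .
\]
So the minimum of $F_k$ on $[1,\infty)$ is $F_k(\zeta_k)$, and \eqref{eq:lower} gives $s_k\ge F_k(\zeta_k)$.

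Conversely, on the line $h(x)=(x,-\frac x{k-1},\dots,-\frac x{k-1})$, $x>0$, we have $\omega(h(x))=\varphi_k(x)$, and $\bar\Phi(h(x))$ equals $\varphi_k(x)$ times a fixed vector. At the point corresponding to $\zeta_k$ we have $\varphi_k'=0$, so this point is unstable by \eqref{eq:jac}. Hence $s_k=F_k(\zeta_k)$. Substituting $k-1=\Lambda(\zeta_k)$ gives \eqref{eq:large}. The asymptotic formula follows from $\zeta_k=\log k+o(1)$.

\smallskip\noindent{\bf Item 3:} Here $k\ge3$. We first show that every ordered minimizer in \eqref{eq:theta} satisfies
\begin{equation}\label{eq:types}
h_1>1>h_2\qquad\text{or}\qquad h_1=h_2=1>h_3 .
\end{equation}
For $k\le9$ this was seen above, and if $h_2<1$ it follows from lemma~\ref{lem:sign}. So let $k\ge10$ and $h_2\ge1$.

For $u>0$ let $T_u\in\Hcal$ have first two coordinates $x_u=u/(1-e^{-u})>1$ and $y_u=u/(e^u-1)<1$, with all other coordinates equal. This curve tends to $T_0$ as $u\to0$. The sum $S_u=x_u+y_u=u\coth(u/2)$ increases from $2$ to $\infty$. Let $P_u$ be the total probability of the first two arms under $T_u$, so that $P_0=z_k/(1+z_k)<1/2$. Because $x_ue^{-x_u}=y_ue^{-y_u}$, exchanging the first two coordinates of $T_u$ does not change $\Phi$. The bandit $q_*=\gamma\Phi(T_u)$ thus has two critical points. By item 1 and \eqref{eq:set},
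\[
s_k\le\omega(T_u)=\frac{S_u}{P_u(1-P_u)} ,
\]
and this also holds for $u=0$.

Choose $u\ge0$ with $S_u=h_1+h_2$. As $y_u\le1\le h_2$, convexity of the exponential gives $e^{h_1}+e^{h_2}\le e^{x_u}+e^{y_u}$. Together with Jensen's inequality for the other coordinates, this yields $\pi_1+\pi_2<P_u$ unless $u=0$ and $h=T_0$. Suppose $h\ne T_0$. If $P_u\le1/2$, then \eqref{eq:set} gives $\omega(h)>\omega(T_u)\ge s_k$. If $P_u>1/2$, take $u'\in(0,u)$ with $P_{u'}=1/2$; then $\omega(h)\ge4S_u>\omega(T_{u'})\ge s_k$. Both contradict minimality, which proves \eqref{eq:types}.

By \eqref{eq:types} and lemma~\ref{lem:sign}, $M$ has only one nonpositive eigenvalue at each minimizer. The points where it has at least two form a closed set of unstable points. Since $\omega$ has compact sublevel sets, the infimum $s'$ of $\omega$ over this set satisfies $s'>s_k$. Fix $s$ with $s_k<s<\min(s',1/\theta)$ and consider the open set
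\[
\mathcal O=\{h\in\Hcal:\ \omega(h)<s,\ M(h)\text{ has a negative eigenvalue}\}.
\]
It is not empty. For a minimizer of the first type in \eqref{eq:types}, this follows from lemma~\ref{lem:cross}. For the second type, move within $\Hcal$ to $h_1=h_2=1+\epsilon$ and take $v=(1,-1,0,\dots,0)$ in \eqref{eq:form}.

As $s<s'$, the matrix $M$ is invertible on $\mathcal O$, so $\bar\Phi(\mathcal O)$ is open by \eqref{eq:jac}. By Sard's theorem it contains a regular value $q$ of $\bar\Phi$. Take $q_*=\gamma q$. All critical points are then nondegenerate and satisfy $\omega=c_*/\gamma<s$. At each of them $M$ has zero or one negative eigenvalue, and the second case occurs. By item 3 of lemma~\ref{lem:crit} there are at least two stable critical points $h\ne h'$.

By the implicit function theorem, both persist when $q_*$ varies. The gradient of $\Lcal(h)-\Lcal(h')$ with respect to $q_*$ is $\Pi_h-\Pi_{h'}\ne0$. After a small change of $q_*$, which preserves $c_*/\gamma<1/\theta$, the two values differ. One of the two points is then not a global maximizer. The last assertion follows from item 3 of proposition~\ref{prop:dyn}, because $\sum_t\rho_t^2\le\beta_1(\beta_1+\beta_1/\beta_2)$.
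\qed\end{proof}

It remains to give the three lemmas. In all of them $h\in\Hcal$ and $h_1\ge\dots\ge h_k$. The first reduces the study of $M(h)$ to a quadratic form in two variables $(r,\ell)$.

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item If $h_1\le1$, then $M(h)$ is positive semidefinite. Its kernel consists of the vectors with zero sum supported on $\{a:h_a=1\}$.
\item If $h_1>1>h_2$, then $M(h)$ has the same number of negative eigenvalues and the same nullity as
\begin{equation}\label{eq:G}
G_h(r,\ell)=\sum_a\Big[r^2-\frac{(\ell e^{h_a}-r)^2}{1-h_a}\Big].
\end{equation}
Moreover $M(h)$ has at most one nonpositive eigenvalue.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^{k+2}$ consider the quadratic form
\[
Q(w,r,\ell)=\sum_a\big[(w_a+r)^2-h_aw_a^2-2\ell e^{h_a}w_a\big].
\]
Each $v\in\R^k$ is uniquely $w+r\mathbf 1$ with $\sum_ae^{h_a}w_a=0$. By \eqref{eq:form}, we then have $v^TMv=Q(w,r,\ell)$ for every $\ell$. If $h_a\ne1$, the $a$-th term of $Q$ equals
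\begin{equation}\label{eq:square}
(1-h_a)\Big(w_a-\frac{\ell e^{h_a}-r}{1-h_a}\Big)^2+r^2-\frac{(\ell e^{h_a}-r)^2}{1-h_a}.
\end{equation}
Since $(e^u-1)^2/u>u$ for all $u\ne0$, we also have
\begin{equation}\label{eq:elem}
1-\frac{(e^{h_a-1}-1)^2}{1-h_a}>h_a\qquad(h_a\ne1).
\end{equation}

\noindent{\bf Item 1:} Take $\ell=r/e$. If $h_a=1$, the $a$-th term of $Q$ equals $r^2h_a$. If $h_a<1$, it is at least $r^2h_a$, with equality exactly when $r=w_a=0$. Summing over $a$ proves the claim, because $\sum_ah_a=0$ and $\pi$ is constant on $\{a:h_a=1\}$.

\noindent{\bf Item 2:} The variable $\ell$ is a Lagrange multiplier for one linear constraint. Hence $Q$ has the signature of $M$ with one positive and one negative square added. By \eqref{eq:square}, it also has the signature of $G_h$ with $k-1$ positive squares and one negative square added. This proves the first claim. The second follows from $G_h(1,1/e)>0$, which is the sum of the inequalities \eqref{eq:elem}.
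\qed\end{proof}

\begin{lemma}\label{lem:stable}
Let $x=h_1>1$ and $y=\sum_{a\ge2}\max(h_a,0)$. Then $h$ is stable in each of the following cases:
\begin{enumerate}
\item $y=0$ and $e^x\ge(k-2)(x-1)$;
\item $x+y<2$ and $k\le9$;
\item $x+y<2$, $k\le17$ and $h_k\ge-1/2$.
\end{enumerate}
\end{lemma}
The proof is an elementary estimate of $G_h$ and is given in the appendix.

\begin{lemma}\label{lem:cross}
Let $k\ge3$ and let $h$ be unstable with $h_1>1>h_2$. Then every neighborhood of $h$ in $\Hcal$ contains a point where $M$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Suppose not. By lemma~\ref{lem:sign}, $G_{h'}$ is positive semidefinite for $h'$ near $h$, and $G_h$ has a kernel vector $(r,\ell)\ne0$. So $h'\mapsto G_{h'}(r,\ell)$ has a local minimum on $\Hcal$ at $h$.

If $r\ell\le0$, the function $u\mapsto(|\ell|e^u+|r|)^2/(1-u)$ is strictly log-convex on $(-\infty,1)$. Then $G_{h'}(r,\ell)$ is strictly concave in the direction $(0,1,-1,0,\dots,0)$, which excludes a local minimum.

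We may therefore take $\ell=1$ and $r>0$. Put $w_a=(e^{h_a}-r)/(1-h_a)$. The first order conditions in $r$, $\ell$ and $h'$ read
\[
\sum_aw_a=-kr,\qquad\sum_ae^{h_a}w_a=0,\qquad w_a^2+2e^{h_a}w_a=c\quad\text{for all }a,
\]
for some constant $c$. Summing the last relations gives $c=\|w\|^2/k\ge r^2$. Since $h_k<0$ we have $w_k>-r$, so $w_k\le0$ would give $c<r^2$. Thus $w_k>0$, that is, $e^{h_k}>r$. It follows that $w_a>0$ for all $a\ge2$. But then
\[
0=\sum_ae^{h_a}w_a\le e^{h_1}\sum_aw_a<0,
\]
a contradiction.
\qed\end{proof}

\subsection{Behavior for small $\gamma$}

For a given bandit with a unique best arm, the failure described in theorem~\ref{thm:main} can only occur for intermediate values of $\gamma$.

\begin{proposition}\label{prop:small}
Let $k\ge3$ and suppose $\Delta=q_*(1)-\max_{a\ge2}q_*(a)>0$. Define $W>0$ by $We^W=c_*/\Delta$, and put
\begin{equation}
\gamma_0=\frac\Delta k\,e^{-(k-2)W}=\frac\Delta k\Big(\frac{W\Delta}{c_*}\Big)^{k-2}.
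\end{equation}
\begin{enumerate}
\item If $0<\gamma\le\gamma_0$, then \eqref{eq:U} holds, and with it all conclusions of item 1 of theorem~\ref{thm:main}. Moreover
\begin{equation}\label{eq:bias}
q_*(1)-J(H_*)\le\gamma\big[\log(1+kc_*/\gamma)+k/e\big].
\end{equation}
\item There is a constant $C_k$ with the following property. For every small enough value of $\Delta/c_*$, some bandit with this ratio has, for some $\gamma\le C_k\gamma_0$, a stable critical point that is not a global maximizer.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Item 1:} Let $h$ be critical. Put $x=h_1$, $p=\pi_1$ and $b=-\min_ah_a$. By \eqref{eq:crit}, $x>0$.

Suppose $h_a>0$ for some $a\ge2$. Then $J(h)<q_*(1)-\Delta$, so $Z>\Phi_1(h)>\Delta/\gamma$. Since $Zbe^b\le c_*/\gamma$, this gives $b<W$. At most $k-2$ coordinates are negative, so no coordinate exceeds $(k-2)W$. Therefore $Z\le ke^{(k-2)W}\le\Delta/\gamma$, a contradiction. Hence $x$ is the only positive coordinate.

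Suppose now that $h$ is unstable. By lemmas \ref{lem:sign} and \ref{lem:stable}, $x>1$ and $e^x<(k-2)(x-1)$. The inequalities $e^x\ge e^2(x-1)$ and $e^x\ge\frac{e^3}4(x-1)^2\ge5(x-1)^2$ give $k\ge10$ and $x-1<(k-2)/5$. In particular $x<(k-1)/3$, and $Z'=\sum_{a\ge2}e^{h_a}$ satisfies
\[
\tfrac23(k-1)\le k-1-x\le Z'\le k-1 .
\]
Since $\gamma x=p\,(q_*(1)-J(h))\ge p(1-p)\Delta$, we obtain
\[
\frac\Delta\gamma\le x\Big(2+\frac{e^x}{Z'}+Z'e^{-x}\Big)\le2x+\frac32x(x-1)+\frac ke\le\frac{2k}3+\frac{k^2}{10}+\frac ke<\frac{k^2}2 .
\]
However $c_*\ge\Delta$ gives $W>1/2$, so $\Delta/\gamma\ge ke^{(k-2)/2}\ge k^2/2$. This contradiction shows that all critical points are stable, and \eqref{eq:U} follows.

Finally $\gamma x\le c_*(1-p)\le kc_*e^{-x}$, so $e^x-1\le xe^x\le kc_*/\gamma$. Together with $q_*(1)-J(h)=\gamma x/p\le\gamma x(1+ke^{-x})$, this gives \eqref{eq:bias}.

\noindent{\bf Item 2:} Take $h=(\frac12,x,-b,\dots,-b)$ with $x=(k-2)b-\frac12$. Let $q_*=\gamma\Phi(h)$, so that $h$ is critical, and let $b\to\infty$. Write $G_h(r,\ell)=\alpha_0r^2+2\alpha_1r\ell+\alpha_2\ell^2$. From \eqref{eq:G},
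\[
\alpha_0\to k-2,\qquad\alpha_1\sim-e^x/x,\qquad\alpha_2\sim e^{2x}/x .
\]
For large $b$ the form is positive definite, so $h$ is stable by lemma~\ref{lem:sign} (applied after reordering). Arm 1 is the best arm, and
\[
\Delta=\gamma Z\big(\tfrac12e^{-1/2}-xe^{-x}\big),\qquad c_*=\gamma Z\big(\tfrac12e^{-1/2}+be^b\big).
\]
Exchanging $h_1$ and $h_2$ increases $J$ and preserves the norm, so $h$ is not a global maximizer.

The ratio $\Delta/c_*$ tends to zero continuously, so it takes every small value. Also $W=b+O(1)$ and $Z\sim e^x$. Thus both $\Delta/\gamma$ and $\Delta/\gamma_0$ are comparable to $e^{(k-2)b}$, with constants depending only on $k$.
\qed\end{proof}

\section{Numerical values}\label{sec:numerical}

Table~\ref{tab:theta} evaluates the formulas of theorem~\ref{thm:main}; no simulation is involved. The constant used in \cite{AT24} is $1$ for every $k$.

\begin{table}
\centering
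\caption{Rounded values of the optimal constant $\theta_k$.}\label{tab:theta}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|ccccccccccc}
\toprule
$k$&2&3&4&5&6&7&8&9&26&100&1000\\
\midrule
$\theta_k$&0&.0118&.0525&.0860&.1067&.1180&.1233&.12497&.0922&.0580&.0370\\
\bottomrule
\end{tabular}
\end{table}

Since $\theta_9>0.12496$, the constant in the condition $\gamma>c_*/8$, valid for all $k$, cannot be replaced by $0.12496$. For $k=10$ the theorem gives $0.1244<\theta_{10}\le0.125$. The tests in \cite{AT24} use ten arms with an average range of about $3.08$. For a bandit with this range, the requirement $\gamma>3.08$ becomes $\gamma>0.385$.

\section{Summary and discussion}\label{sec:conclusion}

We replaced the hypothesis $\gamma>c_*$ of \cite{AT24} by $\gamma>\theta_kc_*$ and proved that $\theta_k$ is optimal for every $k$. The gain is a factor of at least $8$, and it grows like $4\log k$. With two arms no condition is needed. The condition $2\lambda\beta_1>\beta_2$ for the rate $O(1/t)$ is also weaker than the earlier condition $\mu\beta_1>\beta_2$, because the Hessian bound of \cite{AT24} gives $\lambda\ge\mu$.

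Two mechanisms set the threshold. For $3\le k\le9$, the extremal bandit has two equal best arms, and the policy that shares its mass between them loses stability. For $k\ge26$, the extremal bandit has a single good arm, and a second local maximum that favors this arm more strongly appears.

Below the threshold the algorithm with Robbins--Monro steps still converges, but its limit may be a non-global critical point. When the best arm is unique, convergence to the maximizer returns for $\gamma\le\gamma_0$, where the limit policy loses only $O(\gamma\log(1/\gamma))$ in reward as $\gamma\to0$. For fixed $k$ and $c_*=1$, the order $\Delta^{k-1}\log^{k-2}(1/\Delta)$ of $\gamma_0$ cannot be improved.

Some points remain open. For $10\le k\le25$ the optimal constant is given by \eqref{eq:theta}, but we have only bounds for it and no closed form. We did not treat the boundary case $\gamma=\theta_kc_*$. Finally, the recursion \eqref{eq:rec} concerns a quantity comparable to $d_t$ rather than $d_t$ itself, and its constants are not explicit.

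\appendix
\section{Appendix: proof of lemma~\ref{lem:stable}}

In all three cases $y<1$, so item 2 of lemma~\ref{lem:sign} applies. Put $\epsilon=x-1$ and $\psi(u)=(e^u-r)^2/(1-u)$. Then
\[
G(r):=G_h(r,1)=kr^2+\frac{(e^x-r)^2}\epsilon-\sum_{a\ge2}\psi(h_a).
\]
We show that $G(r)>0$ for all real $r$. The bounds below also show that $G(r)\to\infty$ as $r\to-\infty$, so $G_h$ is positive definite. In case 1 we write $m=e^x/\epsilon$ and use $m\ge e^2$ and $k-1\le m+1$. In cases 2 and 3 we have $0<\epsilon<1$ and $y<1-\epsilon$.

\medskip\noindent{\bf The range $r\le0$.} Here $\psi$ is increasing and log-convex on $(-\infty,1)$. In case 1, $\psi(h_a)\le(1+|r|)^2$ for $a\ge2$, so
\[
G(r)\ge r^2+2(m-k+1)|r|+e^xm-(k-1)\ge r^2-2|r|+(e-1)m-1>0 .
\]

Set $\kappa=0$ in case 2 and $\kappa=2(\psi(0)-\psi(-1/2))$ in case 3. Then $\psi(h_a)\le\psi(0)+\kappa h_a$ whenever $h_a\le0$. On the positive coordinates, $\psi-\psi(0)$ is superadditive by convexity. Hence
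\[
\sum_{a\ge2}\psi(h_a)\le(k-2)\psi(0)+\psi(y)-\kappa(x+y)\le(k-2)\psi(0)+\psi(1-\epsilon)-2\kappa .
\]
The last step uses $\kappa\le\psi'(0)$, which makes $\psi(y)-\kappa y$ nondecreasing for $y\ge0$. Next,
\[
\frac{(e^x-r)^2}\epsilon-\psi(1-\epsilon)=\frac{2e^2\sinh2\epsilon+4e|r|\sinh\epsilon}\epsilon\ge4e^2+4e|r| .
\]
Therefore
\[
G(r)\ge2r^2-(2k-4-4e)|r|+4e^2-(k-2)+2\kappa .
\]
In case 2 this is at least $2r^2-4|r|+22>0$. In case 3,
\[
2\kappa=4(1+|r|)^2-\tfrac83(e^{-1/2}+|r|)^2\ge\tfrac43r^2+4.7|r|+3 .
\]
Thus $G(r)\ge\frac{10}3r^2-15|r|+17.5$, which is positive because its discriminant is negative.

\medskip\noindent{\bf The range $r>0$.} For $u\in[0,1)$ we can write $e^u=(1-u)c+ue$ with $c\in[0,1]$, because $eu\le e^u\le1-u+eu$. Convexity of the square gives
\[
\psi(u)\le(c-r)^2+(e-r)^2\frac u{1-u}.
\]
For $u<0$ we have $\psi(u)\le(c-r)^2$ with $c=e^u\in[0,1]$. In both situations $(c-r)^2\le r^2+(1-2r)_+$. Since $u/(1-u)$ is superadditive,
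\begin{equation}\label{eq:pos}
G(r)\ge r^2+\frac{(e^x-r)^2}\epsilon-(e-r)^2\frac y{1-y}-(k-1)(1-2r)_+ .
\end{equation}

In case 1 this is positive for $r\ge1/2$. For $r<1/2$ we have $(e^x-r)^2\ge e^x(e^x-1)$, so $G(r)\ge(e-1)m-(m+1)>0$.

In cases 2 and 3, put $D=e-r$ and $\alpha=(e^\epsilon-1)/\epsilon\in[1,2]$. Then $e^x-r=D+e\alpha\epsilon$ and $y/(1-y)\le1/\epsilon-1$. The first three terms on the right of \eqref{eq:pos} therefore add up to at least
\[
r^2+D^2+2e\alpha D=e^2+2D^2+2e(\alpha-1)D\ge e^2/2 .
\]
This settles $r\ge1/2$. For $r<1/2$ we have $D>2.2$, so the same expression exceeds $e^2+9.68>17$, while the term subtracted in \eqref{eq:pos} is at most $k-1\le16$. \qed

\end{document}
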